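# Individual Risk of Bayesian Predictors When the Prior Supports the Truth

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a prior gives positive mass to every Kullback–Leibler (KL) neighborhood of the true distribution, the KL risk of the posterior predictive tends to zero on average over sample sizes. Barron (1987) asked whether the averaging can be dropped, and Grünwald and Kotłowski (2011) asked for a quantitative conversion from cumulative to individual risk. We show that averaging cannot be dropped in general, and determine exactly when it can. The KL error vanishes almost surely under every such prior if and only if the truth has finite support. It vanishes in expectation if and only if the truth is discrete with geometrically decaying masses. The total variation error vanishes if and only if the truth is discrete. We also construct a single prior that supports every density of finite entropy on the unit interval, yet is consistent at none of them except its own countably many atoms. Finally, with regret at most $K$, an alphabet of size $k$ and $M$ candidate models, the worst-case risk at sample size $n$ is of order $K\min\{1,\sqrt k/n,(\ln M)/n\}$.

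## 1 INTRODUCTION

A Bayesian learner predicts with the mean of its posterior, the *posterior predictive*. The most general guarantee for this predictor is cumulative. If the prior charges every KL neighborhood of the truth, the risks at sample sizes $0,\dots,n-1$ sum to $o(n)$. No condition on the size of the model is needed.

A learner that is trained once and then deployed incurs only one of these risks, its *individual risk*. Barron (1987) posed the open problem of whether the KL error itself tends to zero, in expectation or almost surely. Grünwald and Kotłowski (2011) posed the problem of turning cumulative bounds for Bayesian predictors into individual ones. To our knowledge, both have remained open.

Our main contribution is a complete answer to Barron's question (Theorem 1).

| Error of the posterior predictive | Vanishes for every supporting prior exactly when the truth is |
|---|---|
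| KL, almost surely | finitely supported |
| KL, in expectation or in probability | discrete, with geometrically decaying masses |
| Total variation, almost surely or in probability | discrete |

Our second contribution is quantitative. On a continuous space, every risk curve that the cumulative guarantee permits is approximately realized by some prior, so no general conversion exists (Theorem 2). One prior can even fail at every density it supports, other than its atoms (Theorem 3). For finite alphabets or finite models a conversion does exist, and we find its cost up to constants (Theorem 4).

The classification comes from a bound of the form
$$\text{KL error}\ \lesssim\ \text{in-sample error}\ +\ \text{regret}\times\text{mass of undersampled outcomes}.$$
Support of the truth makes the first term vanish and the regret $o(n)$. What remains is whether the undersampled mass is $O(1/n)$.

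*Example.* A modeler fits a nonparametric Bayesian model to count data and deploys the predictive after $n$ observations. (Q1) Is it enough to check that the prior supports the truth? (Q2) Does a regret bound $K$ justify reporting a risk of order $K/n$?

For expected KL error, the answer to (Q1) is yes for Poisson or geometric counts, and no for power-law counts. For (Q2), on $k$ possible outcomes the reported figure can be too small by a factor of order $\sqrt k$, and by no more.

**Structure of the paper.** Section 2 fixes the setting and Section 3 defines the property that we characterize. Section 4 gives the characterization. Section 5 treats densities on the unit interval and finite problems. Section 6 discusses limitations. Proofs are in Appendix B.

**Bayesian consistency theory** has approached the question from three sides, which Appendix A discusses further. **Cesàro consistency** controls the average of the predictives (Barron, 1987, 1999). **Posterior consistency** controls the last predictive under additional conditions on the prior (Barron et al., 1999; Walker, 2004). **Modified predictors** avoid those conditions by averaging or tempering (Yang and Barron, 1999; Walker and Hjort, 2001; Zhang, 2006).

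## 2 PROBLEM FORMULATION

Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite reference measure. Capital letters denote distributions and lower-case letters their densities. The data $X_1,X_2,\dots$ are i.i.d. from $P$. We write $q^n=\prod_{i\le n}q(X_i)$, $Pg=\int g\,dP$, and $y^\pm=\max\{\pm y,0\}$. Total variation distance, $\mathrm{TV}$, takes values in $[0,1]$.

A prior $\Pi$ is a probability measure on a jointly measurable family of densities. Its marginal likelihood is $m_n=\int q^n\,\Pi(dq)$, and its posterior is $\Pi_n(dq)=q^n\,\Pi(dq)/m_n$.

**Definition 1 (Predictive and regret).** The posterior predictive is $\hat p_n=\int q\,\Pi_n(dq)$. The regret is $L_n=\ln(p^n/m_n)$.

**Definition 2 (Individual and cumulative risk).** The individual risk is $r_n=\mathbb E\,\mathrm{KL}(p\|\hat p_n)$. The cumulative risk is $R_n=\sum_{i<n}r_i$.

Since $L_{n+1}-L_n=\ln(p/\hat p_n)(X_{n+1})$, we have $R_n=\mathbb EL_n$. Since $\mathbb Ee^{-L_n}\le1$,
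$$\Pr(L_n<-t)\le e^{-t},\qquad \mathbb E(L_n^-)^2\le2. \tag{1}$$
We use two standard inequalities, valid for all densities $p,q$ and events $B$:
$$\int p\ln^+\frac pq\ \le\ \mathrm{KL}(p\|q)+\mathrm{TV}(p,q)\ \le\ \mathrm{KL}(p\|q)+\sqrt{\mathrm{KL}(p\|q)/2}, \tag{2}$$
$$\mathrm{KL}(p\|q)\ \ge\ P(B)\ln\frac1{Q(B)}-\ln2. \tag{3}$$
The first follows from $p\ln^+(q/p)\le(q-p)^+$ and Pinsker's inequality. The second follows from data processing.

## 3 PRIOR-FREE CONSISTENCY

**Definition 3 (Supporting prior).** $\Pi$ *supports* $P$ if $\Pi(U_\epsilon)>0$ for every $\epsilon>0$, where $U_\epsilon=\{q:\mathrm{KL}(p\|q)<\epsilon\}$. A mode of consistency is *prior-free at $P$* if it holds for every prior that supports $P$.

For a supporting prior, put
$$c_\epsilon=-\ln\Pi(U_\epsilon),\qquad g_\epsilon(x)=\int\ln^+\frac{p(x)}{q(x)}\,\Pi(dq\mid U_\epsilon).$$
Jensen's inequality and (2) give, for every sequence on which $p$ is positive,
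$$L_n\le c_\epsilon+\sum_{i\le n}g_\epsilon(X_i),\qquad Pg_\epsilon\le\epsilon+\sqrt{\epsilon/2}. \tag{4}$$
Hence $L_n^+/n\to0$ almost surely and in mean. This recovers Barron's guarantee $R_n=o(n)$.

**Definition 4 (Thin distribution).** $P$ is *discrete* if it is carried by a countable set. It is *thin* if it is discrete and
$$\sup_{i\ge0}\ \#\{x:\ 2^{-i-1}<P(\{x\})\le2^{-i}\}<\infty .$$

Equivalently, the sorted masses of a thin distribution halve within a bounded number of steps. Finitely supported, Poisson and geometric distributions are thin. Power laws and masses proportional to $e^{-\sqrt j}$ are not.

## 4 GENERAL RESULT

**Outline of results.** Section 4.1 bounds the loss of the final predictive on its own training sample. Section 4.2 passes from the sample to the truth, at a cost determined by the undersampled outcomes. Section 4.3 states the characterization. Its converse parts construct priors that incur this cost.

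### 4.1 Error on the Training Sample

**Lemma 1 (In-sample loss is at most the regret).** For any prior and $n\ge1$, whenever $0<m_n<\infty$,
$$\sum_{i\le n}\ln\frac{p(X_i)}{\hat p_n(X_i)}\le L_n .$$

The regret is accumulated by $n$ different predictives. Lemma 1 turns it into a statement about the last one.

### 4.2 Error on a Discrete Population

For discrete $P$, let $\tilde p_n$ be the empirical distribution. Define
$$\Delta_n=\frac{L_n^+}{n}+\mathrm{KL}(\tilde p_n\|p),\qquad S_n=\Big\{x:\ \tilde P_n(\{x\})<\tfrac12P(\{x\})\Big\}.$$

**Lemma 2 (Error depends on fit, regret and undersampled mass).** If $P$ is discrete and $\Pi$ supports $P$, then for every $\epsilon>0$, almost surely,
$$\mathrm{KL}(p\|\hat p_n)\le2\Delta_n+3\sqrt{\Delta_n}+\Big(c_\epsilon+L_n^-+\sum_{i\le n}g_\epsilon(X_i)\Big)P(S_n)+Pg_\epsilon .$$

### 4.3 The Characterization

**Theorem 1 (Prior-free consistency depends only on the masses of the truth).**

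**(a)** If $P$ is finitely supported, then $\mathrm{KL}(p\|\hat p_n)\to0$ almost surely for every supporting prior. Otherwise, some supporting prior has $\limsup_n\mathrm{KL}(p\|\hat p_n)=\infty$ almost surely.

**(b)** If $P$ is thin, then $r_n\to0$ for every supporting prior. Otherwise, some supporting prior has $\limsup_nr_n=\infty$, and its KL error does not tend to zero in probability.

**(c)** If $P$ is discrete, then $\mathrm{TV}(p,\hat p_n)\to0$ almost surely for every supporting prior. Otherwise, some supporting prior has a TV error that does not tend to zero in probability.

All the counterexamples have countable support.

The positive half of (c) is a direct consequence of Schwartz (1965). For the converses, the prior contains groups of wrong models that dominate the posterior until one observation refutes the last of them. The regret that such a group has absorbed is then paid in a single step.

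## 5 SPECIAL CASES

**Densities on the unit interval** show that the guarantee $R_n=o(n)$ is essentially the only restriction on a risk curve.

**Theorem 2 (Every admissible risk curve occurs).** Let $P$ be uniform on $[0,1)$. Let $a_n\ge0$ satisfy $\sum_{i<n}a_i=o(n)$, and let $\eta_n>0$ satisfy $\ln(1/\eta_n)=o(n)$. There is a countably supported prior that supports $P$ and satisfies
$$|r_n-a_n|\le\eta_n\quad\text{for all }n\ge0 .$$
With probability tending to one, it also satisfies $\mathrm{TV}(p,\hat p_n)\ge1-e^{-a_n}-o(1)$. If $K=\sum_na_n$ is finite, then $\Pi(\{p\})=e^{-K}$.

For example, let $\eta_n=(n+1)^{-2}$, and let $a_n=\ln n$ when $n=2^{2^i}$ and $a_n=0$ otherwise. Then $R_n=O(\ln n)$, as in a regular parametric model, but $r_n$ is unbounded. Even when the truth has prior mass $1/2$, the risk can decay more slowly than any prescribed rate along a subsequence.

The priors above are chosen with knowledge of $P$. This is not necessary.

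**Theorem 3 (One prior fails everywhere except at its atoms).** There is a prior on a countable set $\mathcal A$ of step densities on $[0,1)$ that supports every density $p$ with $\int p\ln p<\infty$. For every such $p\notin\mathcal A$,
$$\limsup_n\mathrm{TV}(p,\hat p_n)=1\ \text{ a.s.},\qquad\limsup_n\mathbb E\,\mathrm{TV}(p,\hat p_n)=1,\qquad\limsup_nr_n=\infty .$$

The exception for $\mathcal A$ is unavoidable. By Doob (1949), the posterior mass of a true atom tends to one almost surely.

**Finite alphabets and finite models** admit a conversion from cumulative to individual risk.

**Proposition 1 (Risk depends on the mean and variance of the regret).** Suppose $P$ is supported on at most $k$ points. For every prior and every $n\ge1$ with $R_{n+1}<\infty$,
$$r_n\le\frac{R_n+\sqrt{2(k-1)\operatorname{Var}(L_{n+1})}}{n}.$$

Cumulative bounds are often derived from a pathwise bound $L_{n+1}\le K$. Such a bound holds, for instance, when $\Pi(\{p\})\ge e^{-K}$. Let $r^\star(n,K,k,M)$ be the supremum of $r_n$ over all $P$ with at most $k$ support points and all priors on at most $M$ densities for which $L_{n+1}\le K$ almost surely. An infinite value of $k$ or $M$ removes that restriction.

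**Theorem 4 (Sharp cost of the conversion).** There are universal constants $c,C>0$ such that, for all $n\ge1$, $K\ge1$ and $2\le k,M\le\infty$,
$$cK\min\Big\{1,\frac{\sqrt k}n,\frac{\ln M}n\Big\}\ \le\ r^\star(n,K,k,M)\ \le\ CK\min\Big\{1,\frac{\sqrt k}n,\frac{\ln M}n\Big\}.$$
The lower bound holds already for priors with $\Pi(\{p\})=e^{-K}$.

By convexity, the average of $\hat p_0,\dots,\hat p_n$ has risk at most $K/(n+1)$. The worst-case bound for the last predictive is therefore larger by a factor of order $\min\{n,\sqrt k,\ln M\}$.

## 6 DISCUSSION

A prior that supports the truth controls the total regret, but not when it is paid. Under a thin distribution, the expected undersampled mass is too small for the regret to be concentrated at one sample size. Under every other distribution, some prior concentrates it.

**Limitations.** The results concern the worst supporting prior, and do not show that any commonly used prior is inconsistent. The positive results measure risk against the true distribution. They do not address excess risk over the best member of a misspecified model. We have not optimized the constants in Theorem 4.

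# Appendix

- Appendix A compares the results with earlier work and credits the techniques.
- Appendix B proves every result, in the order of the main text.

## A ADDITIONAL RELATED WORKS

**Cesàro consistency** under a supporting prior is due to Barron (1987). Martin and Hong (2012) give rates, and record Walker's view that only a rather strange prior could prevent the last predictive from converging as well. Ryabko and Hutter (2007) separate averaged from unaveraged convergence for general sequence predictors. Here the predictor must be a mixture of i.i.d. models.

**Posterior inconsistency** under a supporting prior is shown by Barron's example, in Barron et al. (1999). Bariletto and Walker (2025) study conditions necessary for such behavior. That example is the closest precursor of Theorems 2 and 3, and also uses rapidly oscillating densities. It is built around one true density. Moreover, an inconsistent posterior can have a consistent mean, so posterior inconsistency does not by itself answer Barron's question. Freedman (1965) shows generic inconsistency on a countable space, which by Theorem 1(c) requires priors that do not support the truth.

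**Techniques.** Lemma 1 is an elementary convexity fact. Limited independence from random polynomials is classical (Joffe, 1974), and Elder (2016) uses related algebraic priors to mislead the posterior mean in adaptive data analysis. The finite-model upper bound follows the exponential-moment approach of Zhang (2006), with a smoothed loss. The lower bound uses a second-moment calculation of the kind used in uniformity testing (Paninski, 2008). The two arguments giving $\sqrt k$ are discrete relatives of those in Nazarov (2003).

## B PROOFS

We specify counterexample priors by summable weights on a countable list of densities, with repetitions allowed. Normalizing the weights changes neither the posterior nor $r_n$. The *score* at time $n$ of part of the list is the sum of $\text{weight}\times q^n/p^n$ over that part. Posterior masses are proportional to scores, and an expected score is at most the corresponding total weight.

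### B.1 General Result

#### B.1.1 Error on the Training Sample

*Proof of Lemma 1.* Hölder's inequality, followed by Jensen's inequality, gives
$$\prod_{i\le n}\int q(X_i)\,q^n\,\Pi(dq)\ \ge\ \Big(\int(q^n)^{1+1/n}\,\Pi(dq)\Big)^n\ \ge\ m_n^{\,n+1}.$$
Dividing by $m_n^{\,n}$ gives $\prod_i\hat p_n(X_i)\ge m_n$. ∎

#### B.1.2 Error on a Discrete Population

*Proof of Lemma 2.* Write $p,\tilde p,\hat p$ for the masses that $P,\tilde P_n,\hat P_n$ give to an atom $x$ of $P$. By Lemma 1,
$$\mathrm{KL}(\tilde p_n\|\hat p_n)=\mathrm{KL}(\tilde p_n\|p)+\frac1n\sum_{i\le n}\ln\frac{p(X_i)}{\hat p_n(X_i)}\le\Delta_n .$$
For $x\notin S_n$ we have $p\le2\tilde p$, so
$$p\ln^+\frac p{\hat p}\ \le\ p\ln^+\frac p{\tilde p}+p\ln^+\frac{\tilde p}{\hat p}\ \le\ 2(p-\tilde p)^++2\tilde p\ln^+\frac{\tilde p}{\hat p}.$$
By Pinsker's inequality and (2), these terms sum to at most $2\Delta_n+2\sqrt{2\Delta_n}$.

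For $x\in S_n$, apply (4) to the sequence $(X_1,\dots,X_n,x)$:
$$\ln\frac p{\hat p}=L_{n+1}(X_1,\dots,X_n,x)-L_n\le c_\epsilon+L_n^-+\sum_{i\le n}g_\epsilon(X_i)+g_\epsilon(x).$$
Multiply by $p$ and sum over $S_n$. ∎

#### B.1.3 The Characterization: Sufficiency

*Part (a).* If $P$ is finitely supported, then almost surely $\Delta_n\to0$ and $S_n$ is eventually empty. Lemma 2 gives $\limsup_n\mathrm{KL}(p\|\hat p_n)\le Pg_\epsilon$. Let $\epsilon\to0$ along a sequence.

*Part (b).* Write $p_x=P(\{x\})$. A thin distribution has finite entropy. Jensen's inequality, applied under the size-biased law of each empirical mass, gives
$$\mathbb E\,\mathrm{KL}(\tilde p_n\|p)\le\sum_xp_x\ln\frac{\mathbb E\,\tilde P_n(\{x\})^2}{p_x^2}\le\sum_xp_x\ln\Big(1+\frac1{np_x}\Big).$$
This tends to zero by dominated convergence. Hence $\mathbb E\Delta_n\to0$.

Let $S_n'\supseteq S_n$ be the set of atoms $x$ that occur fewer than $np_x/2$ times among $X_2,\dots,X_n$. For $n\ge4$ we have $n/2\le\frac23(n-1)$, so Chernoff's bound gives $\Pr(x\in S_n')\le e^{-np_x/24}$. If $b$ is the supremum in Definition 4, then
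$$n\,\mathbb EP(S_n')\le b\sum_{i\ge0}n2^{-i}e^{-n2^{-i}/48}\le C_P,$$
where $C_P$ does not depend on $n$.

The set $S_n'$ is independent of $X_1$. By symmetry,
$$\mathbb E\Big[\sum_{i\le n}g_\epsilon(X_i)\,P(S_n)\Big]\le n\,Pg_\epsilon\,\mathbb EP(S_n')\le C_P\,Pg_\epsilon .$$
By (1) and Cauchy–Schwarz,
$$\mathbb E[(c_\epsilon+L_n^-)P(S_n)]\le c_\epsilon C_P/n+\sqrt{2C_P/n}.$$
Lemma 2 now gives $\limsup_nr_n\le(C_P+1)Pg_\epsilon$. Let $\epsilon\to0$.

*Part (c).* We use the following form of the theorem of Schwartz (1965). If $\Pi$ supports $P$, then for each measurable $B$ and each $\delta>0$, almost surely $\Pi_n\{q:|Q(B)-P(B)|>\delta\}\to0$.

It follows that almost surely $\hat P_n(\{x\})\to p_x$ for every atom $x$. By dominated convergence, $\mathrm{TV}(p,\hat p_n)=\sum_x(p_x-\hat P_n(\{x\}))^+\to0$. ∎

#### B.1.4 The Characterization: Necessity

A *probe of level $j$* consists of a time $n$, a number $\theta>0$, and disjoint events $B_1,\dots,B_b$ such that
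$$1\le b\le n,\qquad\theta\le P(B_i)\le\tfrac12,\qquad\theta n\ge\tfrac14\ln j .$$
The probe *succeeds* if exactly one of its events contains none of $X_1,\dots,X_n$.

**Lemma 3.** Suppose that for each $j$ we are given a family of level-$j$ probes with arbitrarily large times. One can select a probe from each family, with times $n_j$ growing as fast as desired, together with a supporting prior and numbers $\Gamma_j\to\infty$, such that the following holds. Outside an event of probability at most $2^{1-j}$, success of probe $j$ implies $\mathrm{KL}(p\|\hat p_{n_j})\ge\Gamma_j$.

*Proof.* Fix $B_0$ with $0<P(B_0)<1$, and set
$$t_j=\tfrac12(\ln(j+2))^{-1/4},\qquad u_j=(1-t_j)p+t_j\,p(\cdot\mid B_0),\qquad\epsilon_j=\tfrac12t_j^2(1-P(B_0))^2 .$$
Then $\mathrm{KL}(p\|u_j)\le-\ln(1-t_j)\to0$, and
$$\int\sqrt{pu_j}\le\sqrt{1-\mathrm{TV}(p,u_j)^2}\le e^{-\epsilon_j}.$$

Start with $w_1=1/4$. Given $w_j$ and the earlier probes, select probe $j$, with parameters $n_j,\theta_j,b_j$, so that
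$$(j+1)e^{-\epsilon_jn_j/2}\le2^{-j},\qquad\sum_{i<j}b_ie^{-\theta_in_j}\le2^{-j},\qquad\ln(n_j/w_j)\le\epsilon_jn_j/2 .$$
All three conditions hold when $n_j$ is large. Stage $j$ gives weight $w_j$ to $u_j$, and weight $w_j/b_j$ to $p(\cdot\mid B^c)$ for each event $B$ of probe $j$. Put $w_{j+1}=w_je^{-2\epsilon_jn_j}/2$. The densities $u_j$ ensure that the prior supports $P$.

Let $V$ be the score at time $n_j$ of $u_1,\dots,u_j$ together with all stages after $j$. Those stages have total weight at most $e^{-2\epsilon_jn_j}$. Subadditivity of the square root therefore gives $\mathbb E\sqrt V\le(j+1)e^{-\epsilon_jn_j}$. Outside an event of probability $2^{1-j}$, we have $V\le e^{-\epsilon_jn_j}$, and every event of every earlier probe has been observed.

Suppose in addition that probe $j$ succeeds, with unobserved event $B$. The density $p(\cdot\mid B^c)$ has score at least $w_j/n_j$. All other conditional densities from stages $1,\dots,j$ have score zero. Thus
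$$\hat P_{n_j}(B)\le Vn_j/w_j\le e^{-\epsilon_jn_j/2}.$$
By (3),
$$\mathrm{KL}(p\|\hat p_{n_j})\ge\tfrac12\theta_j\epsilon_jn_j-\ln2\ge\tfrac18\epsilon_j\ln j-\ln2=:\Gamma_j .$$
Since $\epsilon_j$ is of order $(\ln j)^{-1/2}$, we have $\Gamma_j\to\infty$. ∎

*Part (a).* If $P$ is not finitely supported, there are events $B$ of arbitrarily small probability $\theta\in(0,1/2]$. Use probes with $b=1$ and $n=\lceil\ln(j+1)/(4\theta)\rceil$. In Lemma 3, select them so that also $n_j>n_{j-1}$ and $\theta_jn_{j-1}\le2^{-j}$, where $n_0=0$.

Let $E_j$ be the event that no $X_i$ with $n_{j-1}<i\le n_j$ lies in the event of probe $j$. The $E_j$ are independent, and
$$\Pr(E_j)\ge e^{-2\theta_jn_j}\ge e^{-1}(j+1)^{-1/2}.$$
Hence infinitely many of them occur almost surely. The probability that $E_j$ occurs and probe $j$ fails is at most $\theta_jn_{j-1}\le2^{-j}$. By Borel–Cantelli and Lemma 3, almost surely $\mathrm{KL}(p\|\hat p_{n_j})\ge\Gamma_j$ infinitely often.

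*Part (b).* If $P$ is not thin, then for every $b$ there are $b$ disjoint events with probabilities in some interval $[\theta,2\theta]$, where $0<\theta\le1/b$. They can be taken from the nonatomic part of $P$, or from a dyadic band that contains at least $b$ atoms.

Let $b\ge\max\{j,28\}$, and let $n$ be the first time at which
$$\mu:=\sum_{i\le b}(1-P(B_i))^n\le\tfrac12 .$$
Each step multiplies this sum by at least $1-2\theta\ge1/2$, so $\mu>1/4$. Also $be^{-4\theta n}\le\mu$, so $\theta n\ge\frac14\ln(2b)\ge1$ and $n\ge b$. This is a level-$j$ probe, and its time tends to infinity with $b$.

Let $N$ be the number of its unobserved events. Disjointness gives $\mathbb EN(N-1)\le\mu^2$, so
$$\Pr(N=1)\ge\mathbb EN-\mathbb EN(N-1)\ge\mu-\mu^2\ge\tfrac3{16}.$$
By Lemma 3, $\mathrm{KL}(p\|\hat p_{n_j})\ge\Gamma_j$ with probability at least $3/16-2^{1-j}$. Both conclusions follow.

*Part (c).* We use Theorem 2, whose proof below does not depend on Theorem 1. Let $D$ be the complement of the atoms of $P$, and suppose $\gamma=P(D)>0$. Choose a measurable map $T$ that sends $P(\cdot\mid D)$ to the uniform law on $[0,1)$. For a density $f$ on $[0,1)$, define
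$$q_f=p\cdot\big(\mathbf 1_{D^c}+\mathbf 1_D\,f\circ T\big).$$
Then $\mathrm{KL}(p\|q_f)=\gamma\,\mathrm{KL}(1\|f)$ and $\mathrm{TV}(p,q_f)=\gamma\,\mathrm{TV}(1,f)$.

Apply Theorem 2 with $a_t=1$ if $|t-2^i|\le2^{2i/3}$ for some $i$, and $a_t=0$ otherwise. Transport the resulting prior by $f\mapsto q_f$. The new prior supports $P$. Its predictive is $q_{\hat f}$, where $\hat f$ is the original predictive computed from the images of the observations in $D$.

Given their number, these images are i.i.d. uniform. At time $n=\lfloor2^i/\gamma\rfloor$, their number lies within $2^{2i/3}$ of $2^i$ with probability tending to one, by Chebyshev's inequality. Along these times, $\mathrm{TV}(p,\hat p_n)\ge\gamma/2$ with probability tending to one. ∎

### B.2 Special Cases

#### B.2.1 Every Admissible Risk Curve Occurs

Fix integers $s\ge1$ and $N\ge0$. Identify $\{0,1\}^s$ with the field of $2^s$ elements. For $x\in[0,1)$, let $\xi(x)$ be its first $s$ binary digits and $\zeta(x)$ the next $s$. For each of the $2^{sN}$ polynomials $\pi$ of degree less than $N$, define the *mask*
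$$\sigma_\pi(x)=2^s\,\mathbf 1\{\zeta(x)=\pi(\xi(x))\}.$$
Let $z_t$ be the average of $\prod_{i\le t}\sigma_\pi(X_i)$ over $\pi$. A *collision* occurs by time $t$ if $\xi(X_1),\dots,\xi(X_t)$ are not all distinct.

**Lemma 4.**

1. Each mask has average one on every dyadic interval of length $2^{-s}$, and vanishes outside a set of length $2^{-s}$.
2. If $t\le N$ and there is no collision, then $z_t=1$. If also $t=N$, exactly one polynomial has nonzero likelihood.
3. For uniform data, $\mathbb Ez_t=1$ and $\mathbb E\sqrt{z_t}\le2^{s(N-t)/2}$.

*Proof.* The first claim is immediate, and implies $\mathbb Ez_t=1$. For the second, exactly $2^{s(N-t)}$ polynomials take prescribed values at $t$ distinct points. For the last, $\int\sqrt{\sigma_\pi}=2^{-s/2}$, so subadditivity gives $\mathbb E\sqrt{z_t}\le2^{sN}\,2^{-sN/2}\,2^{-st/2}$. ∎

*Proof of Theorem 2.* Put
$$A_t=\sum_{i<t}a_i,\qquad\tau_t=\tfrac12\min\{1/(t+1),\eta_0,\dots,\eta_t\}.$$
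Then $\tau_t$ is nonincreasing and $e^{A_t/2}/\tau_t=e^{o(t)}$.

*The prior.* For each $j\ge0$, spread weight $e^{-A_j}-e^{-A_{j+1}}$ uniformly over the masks with $N=j$ and $s=s_j$. Call this component $j$. Choose $s_j\ge j+1$ so large that
$$j^22^{-s_j}(1+A_{j+1})\le\tau_j2^{-j-1},\qquad e^{A_t/2}\,2^{s_j(j-t)/2}\le\tau_t2^{-j-3}\ \text{ for all }t>j. \tag{5}$$
Give $p$ the weight $e^{-A_\infty}$. The weights assigned so far sum to one.

If $A_\infty=\infty$, also add, for each $i\ge1$, the density $u_i$ equal to $1\pm2^{-i}$ on the two halves of $[0,1)$. Since $\beta_i=\int\sqrt{u_i}<1$, we can give it a weight $v_i>0$ such that
$$e^{A_t/2}\sqrt{v_i}\,\beta_i^t\le\tau_t2^{-i-2}\ \text{ for all }t\ge0. \tag{6}$$
In both cases the weights are summable and the prior supports $P$.

*The risks.* Let $Z_t$ be the total score, so that $r_t=\mathbb E\ln(Z_t/Z_{t+1})$. Write $e^{A_t}Z_t=U_t+V_t$, where $U_t$ is the contribution of $p$ and the components $j\ge t$.

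Lemma 4, (5) and (6) give $\mathbb EU_t=1$ and $\mathbb E\sqrt{V_t}\le\tau_t/2$. Since $\ln(U+V)\le2(\sqrt U-1)+2\sqrt V$,
$$\mathbb E\ln Z_t\le-A_t+\tau_t .$$

Let $J$ be the least integer $J\ge t$ such that no component $j\ge J$ has a collision by time $t$. Component $j\ge t$ has one with probability at most $j^22^{-s_j}$. By (5), $J$ is finite almost surely, $\Pr(J>t)\le\tau_t$, and
$$\mathbb E(A_J-A_t)\le\sum_{j\ge t}j^22^{-s_j}A_{j+1}\le\tau_t .$$
Lemma 4 gives $Z_t\ge e^{-A_J}$, so $\mathbb E\ln Z_t\ge-A_t-\tau_t$. Therefore $|r_t-a_t|\le\tau_t+\tau_{t+1}\le\eta_t$.

*Total variation.* With probability at least $1-\tau_t-\sqrt{\tau_t}$, we have $J=t$ and $V_t\le\tau_t$. Then $U_t=1$, and a single mask of component $t$ has posterior mass at least $(1-e^{-a_t})/(1+\tau_t)$. Evaluating $\hat P_t$ and $P$ on the support of that mask gives
$$\mathrm{TV}(p,\hat p_t)\ge1-e^{-a_t}-\tau_t-2^{-s_t}.\qquad∎$$

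#### B.2.2 One Prior Fails Everywhere Except at Its Atoms

A *level-$\ell$ histogram* is a density that is constant on the dyadic intervals of length $2^{-\ell}$. Let $H_\ell$ average a density over these intervals. It is a contraction for the $L^1$ norm, which we write $\|\cdot\|$.

Put $\mathrm{Ent}(p)=\int p\ln p$. If $\mathrm{Ent}(p)<\infty$ and $f$ is a positive level-$\ell$ histogram, then
$$\mathrm{KL}(p\|f)=\mathrm{Ent}(p)-\mathrm{Ent}(H_\ell p)+\mathrm{KL}(H_\ell p\|f). \tag{7}$$
As $\ell\to\infty$, martingale convergence gives $H_\ell p\to p$ almost everywhere and in $L^1$. Jensen's inequality and Fatou's lemma then give $\mathrm{Ent}(H_\ell p)\to\mathrm{Ent}(p)$.

**Construction.** Start with $\mathcal A_0=\emptyset$, $\ell_1=1$, $w_1=1/4$, $\delta_0=1$ and $n_0=0$. At the start of stage $j$, the finite set $\mathcal A_{j-1}$ of earlier atoms consists of level-$\ell_j$ histograms.

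*Step 1.* Choose $0<\delta_j\le\delta_{j-1}/2$ small enough that the following hold, and put $\kappa_j=\delta_j^2/32$.

- (i) Distinct members of $\mathcal A_{j-1}$ are at least $4\delta_j$ apart.
- (ii) Some level-$\ell_j$ histogram is at least $2\delta_j$ from every member of $\mathcal A_{j-1}$.
- (iii) If $j\ge2$, $f\in F_{j-1}$, and $h$ is a level-$\ell_{j-1}$ histogram with $\|h-f\|\le2\delta_j$, then $\mathrm{KL}(h\|f)\le\kappa_{j-1}$.

Here $F_{j-1}$ is the finite set of positive histograms produced by Step 2 of the previous stage. Condition (iii) can therefore be met by continuity.

*Step 2.* By compactness, there is a finite set of positive level-$\ell_j$ histograms such that every level-$\ell_j$ histogram $h$ satisfies $\mathrm{KL}(h\|f)\le\kappa_j$ for some member $f$. Delete the members at distance less than $\delta_j$ from $\mathcal A_{j-1}$, and call the remainder $F_j$.

By Pinsker's inequality, $\mathrm{KL}(h\|f)\le\kappa_j$ implies $\|h-f\|\le\delta_j/4$. Hence
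$$\operatorname{dist}(h,\mathcal A_{j-1})\ge2\delta_j\quad\Longrightarrow\quad\min_{f\in F_j}\mathrm{KL}(h\|f)\le\kappa_j. \tag{8}$$
By (ii), $F_j$ is nonempty.

*Step 3.* Let $\tilde h$ be the empirical level-$\ell_j$ histogram of $n_j$ observations. Choose $n_j>n_{j-1}$ so large that $e^{-2\kappa_jn_j}\le w_j/(j|F_j|)$ and, for every density $p$, with probability at least $1-1/j$,
$$\mathrm{KL}(\tilde h\|f)\le\mathrm{KL}(H_{\ell_j}p\|f)+\kappa_j\quad\text{for all }f\in F_j. \tag{9}$$
This is possible because $\mathbb E\|\tilde h-H_{\ell_j}p\|\le\sqrt{2^{\ell_j}/n_j}$, and each $\mathrm{KL}(\cdot\|f)$ is uniformly continuous on level-$\ell_j$ histograms.

*Step 4.* Take the masks with $N=n_j$ and $s=s_j:=\ell_j+jn_j^2$. Spread weight $w_j$ uniformly over the products $f\sigma_\pi$ with $f\in F_j$. By Lemma 4, each product is a density with $H_{\ell_j}(f\sigma_\pi)=f$. Spread a further weight $w_j/j$ uniformly over $F_j$. Add all these densities to $\mathcal A_{j-1}$ to form $\mathcal A_j$, and put
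$$\ell_{j+1}=2s_j,\qquad w_{j+1}=\frac{w_j\,e^{-jn_j}}{4j^2|F_j|}.$$

Let $\mathcal A=\bigcup_j\mathcal A_j$. The total weight is at most one, and the stages after $j$ have total weight at most $4w_{j+1}$. Call stage $j$ *good for $p$* if $\mathrm{KL}(H_{\ell_j}p\|f)\le\kappa_j$ for some $f\in F_j$.

**Lemma 5.** Every density $p\notin\mathcal A$ has infinitely many good stages.

*Proof.* Suppose that no stage $j\ge j_0$ is good. By (8), for each such $j$ there is $q_j\in\mathcal A_{j-1}$ with $\|H_{\ell_j}p-q_j\|<2\delta_j$. Contraction gives
$$\|H_{\ell_j}p-H_{\ell_j}q_{j+1}\|<2\delta_{j+1}.$$
If $q_{j+1}$ had been created at stage $j$, then $H_{\ell_j}q_{j+1}$ would lie in $F_j$, and (iii) would make stage $j$ good. Hence $q_{j+1}\in\mathcal A_{j-1}$, and so $\|q_{j+1}-q_j\|<3\delta_j$.

By (i), $q_{j+1}=q_j$. Letting $j\to\infty$ gives $p=q_{j_0}\in\mathcal A$. ∎

*Proof of Theorem 3.* The prior supports its own atoms. Let $p\notin\mathcal A$ have finite entropy. By Lemma 5 and (7), there are atoms $f$ with $\mathrm{KL}(p\|f)$ arbitrarily small, so the prior supports $p$.

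Consider a good stage $j$, with witness $f\in F_j$, at time $n=n_j$. By (3), every set of length $2^{-s_j}$ has $P$-probability at most $C_p/s_j$, where $C_p=1+\mathrm{Ent}(p)/\ln2$. Each of the following four events has probability $1-O(1/j)$, with constants that depend only on $p$.

1. The stage-$j$ masks have no collision. The failure probability is at most $n^2C_p/s_j\le C_p/j$.
2. Inequality (9) holds.
3. $f^n/p^n\ge e^{-jn}$. This follows from Markov's inequality, because (2) and (7) give $\int p\ln^+(p/f)\le\mathrm{Ent}(p)+2$.
4. The later stages have score at most $4jw_{j+1}$. This also follows from Markov's inequality.

Assume that all four hold. By Lemma 4, the masked densities of stage $j$ have score
$$Y=\frac{w_j}{|F_j|}\sum_{f'\in F_j}\frac{(f')^n}{p^n}\ \ge\ \frac{w_j}{|F_j|}\,\frac{f^n}{p^n}.$$
The unmasked densities of stage $j$ have score $Y/j$. By events 3 and 4, the later stages have score at most $Y/j$.

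For the earlier stages, (9) gives $\mathrm{KL}(\tilde h\|f)\le2\kappa_j$, and hence $\|\tilde h-f\|\le\delta_j/2$. Each $q\in\mathcal A_{j-1}$ therefore satisfies $\|\tilde h-q\|\ge\delta_j/2$, so $\mathrm{KL}(\tilde h\|q)\ge4\kappa_j$. Thus
$$q^n/f^n=\exp\big(n\,\mathrm{KL}(\tilde h\|f)-n\,\mathrm{KL}(\tilde h\|q)\big)\le e^{-2\kappa_jn}.$$
By Step 3, the earlier stages have score at most $Y/j$.

The masked densities of stage $j$ consequently have posterior mass at least $1-3/j$. Only one polynomial has nonzero likelihood, so this mass lies on densities carried by a single set of length $2^{-s_j}$. Therefore
$$\mathrm{TV}(p,\hat p_{n_j})\ge1-3/j-C_p/s_j .$$

Along the good stages, the TV error tends to one in probability. It then tends to one in mean, and almost surely along a further subsequence. Finally, the Bretagnolle–Huber inequality $\mathrm{KL}\ge-\ln(1-\mathrm{TV}^2)$ gives $\limsup_nr_n=\infty$. ∎

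#### B.2.3 Finite Alphabets

*Proof of Proposition 1.* Regard $p$ as a mass function. Lemma 1 and symmetry give
$$\mathbb EL_{n+1}(X_1,\dots,X_n,X_1)=R_n+\mathbb E\ln\frac{p(X_1)}{\hat p_n(X_1)}\le\Big(1+\frac1n\Big)R_n. \tag{10}$$
Define
$$U=\binom{n+1}2^{-1}\sum_{i<j\le n+1}\Big(\frac{\mathbf 1\{X_i=X_j\}}{p(X_i)}-1\Big).$$
Each summand has conditional mean zero given either of its arguments, and second moment at most $k-1$. The summands are therefore orthogonal, and
$$\mathbb EU=0,\qquad\mathbb EU^2\le\frac{2(k-1)}{n(n+1)}.$$

The law of $(X_1,\dots,X_n,X_1)$ has density $\mathbf 1\{x_1=x_{n+1}\}/p(x_1)$ with respect to $P^{n+1}$. Since $L_{n+1}$ is symmetric, the left side of (10) equals
$$\mathbb E[L_{n+1}(1+U)]=R_{n+1}+\operatorname{Cov}(L_{n+1},U).$$
Hence $r_n\le R_n/n-\operatorname{Cov}(L_{n+1},U)$. Apply Cauchy–Schwarz. ∎

#### B.2.4 Sharp Cost of the Conversion

Put $w=e^{-K}$, $\varphi(u)=e^{-u}-1+u$ and $\psi(t)=t-1-\ln t$. Both functions are nonnegative. For $u\ge0$,
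$$\frac{u^2}{2+u}\le\varphi(u)\le\frac{u^2}2 .$$
In particular, $\psi(w)=\varphi(K)\ge K/3$. For any density $q$,
$$\mathrm{KL}(p\|q)=P\psi(q/p)+Q(\{p=0\}). \tag{11}$$

*Proof of the upper bound.* Clearly $r_n\le R_{n+1}\le K$. By (1), $\operatorname{Var}(L_{n+1})\le K^2+2\le3K^2$. Proposition 1 then gives
$$r_n\le K\big(1+\sqrt{6(k-1)}\big)/n\le3K\sqrt k/n .$$

It remains to prove the bound in terms of $M$. We have $L_n\le K$ almost surely, because $e^{-L_n}\ge\mathbb E[e^{-L_{n+1}}\mid X_1,\dots,X_n]$. Write $q_w=(1-w)q+wp$ for densities, and $t_w=(1-w)t+w$ for numbers.

*Step 1: the smoothed predictive.* Let $\lambda_q=\ln(p/q_w)$. Then $\lambda_q\le K$ and $Pe^{-\lambda_q}\le1$. Concavity of the logarithm gives $\lambda_q\le(1-w)\ln(p/q)$.

With $\eta=1/(K+2)$, we have $\varphi(\eta u)\le\frac\eta2\varphi(u)$ for all $u\le K$. For $u\le0$ this follows from the power series, and for $0\le u\le K$ from the bounds on $\varphi$ above. Consequently
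$$Pe^{-\eta\lambda_q}=1-\eta P\lambda_q+P\varphi(\eta\lambda_q)\le1-\tfrac\eta2P\lambda_q .$$
Let $D$ be the maximum of $\frac n2P\lambda_q-\sum_{i\le n}\lambda_q(X_i)$ over the model. Then $\mathbb Ee^{\eta D}\le M$, and so
$$\big(\mathbb E(D^+)^2\big)^{1/2}\le(K+2)(\ln M+\sqrt2).$$

The posterior average of $\ln(p^n/q^n)$ equals $L_n-\mathrm{KL}(\Pi_n\|\Pi)$, which is at most $K$. By convexity of KL,
$$\frac n2\,\mathrm{KL}\big(p\|(\hat p_n)_w\big)\le\frac n2\int P\lambda_q\,\Pi_n(dq)\le D^++K. \tag{12}$$

*Step 2: removing the smoothing.* Taylor's formula gives
$$\psi(t)=(t-1)^2\int_0^1\frac{1-y}{(1-y+yt)^2}\,dy .$$
If $t\ge w$, then $t_w\le2t$. Since $t_w-1=(1-w)(t-1)$, it follows that $\psi(t)\le4(1-w)^{-2}\psi(t_w)\le11\psi(t_w)$.

If $e^{-K-L_n^-}\le t<w$, then $\psi(t)\le K(1+L_n^-)$. Monotonicity and the previous case at $t=w$ give $\psi(t_w)\ge\psi(w)/11\ge K/33$.

The regret bound ensures that $\hat p_n/p\ge e^{L_n-K}$ holds $P$-almost everywhere, so these two cases are exhaustive. By (11),
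$$\mathrm{KL}(p\|\hat p_n)\le33\,(1+L_n^-)\,\mathrm{KL}\big(p\|(\hat p_n)_w\big).$$
Combining this with (12), (1) and Cauchy–Schwarz gives $r_n\le CK(\ln M)/n$. ∎

*Proof of the lower bound.* Put $h=\min\{n,\sqrt k,\ln M\}$. Infinite values of $k$ and $M$ can be replaced by finite ones without changing $h$. We show that $r_n\ge cKh/n$.

We use the following consequence of (11). Suppose that $p$ has posterior mass at most $w$, and that every other density with positive posterior mass vanishes on $B$. Then
$$\mathrm{KL}(p\|\hat p_n)\ge P(B)\,K/3. \tag{13}$$

*Case $h\le100$.* Let $P$ be Bernoulli with mean $1/(2n)$. Give it prior mass $w$, and give the remaining mass to the point mass at $0$. With probability at least $1/2$ all observations are zero, and then (13) applies with $B=\{1\}$. Hence $r_n\ge K/(12n)$.

*Case $h>100$.* Put
$$\bar n=\min\{n,k/16\},\qquad\gamma=\bar n/n,\qquad b=\lceil40\bar n/h\rceil,\qquad G=\lfloor(k-1)/b\rfloor .$$
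Since $\bar n\ge h$, we have $40\le b\le41\bar n/h$ and $k/2\le Gb<k$.

The alphabet consists of $G$ groups of $b$ symbols and one extra symbol. Let $P$ spread mass $\gamma$ uniformly over the grouped symbols and put the rest on the extra symbol. For $\alpha\in[b]^G$, let $q_\alpha$ delete symbol $\alpha_i$ from group $i$, for each $i$, and multiply the masses of the other grouped symbols by $b/(b-1)$. Each $q_\alpha$ vanishes on a set of $P$-probability $\gamma/b\ge h/(41n)$.

Say that $\alpha$ *survives* if $q_\alpha^n>0$. Every survivor has likelihood ratio $\Lambda=(b/(b-1))^N$, where $N$ counts the observations that are grouped symbols. Put $\Lambda_0=(b/(b-1))^{\bar n}$. Then $h/41\le\ln\Lambda_0\le h/20$, so $10\le\Lambda_0\le M$.

If $\gamma=1$, then $\Lambda=\Lambda_0$. Otherwise $\bar n=k/16$, and $\ln\Lambda$ has mean $\ln\Lambda_0$ and variance at most $4\bar n/b^2\le0.04$.

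Let $Y$ be the average of $q_\alpha^n/p^n$ over all $\alpha$, so that $\mathbb EY=1$. Two independent uniform indices $\alpha,\alpha'$ agree in $S\sim\mathrm{Bin}(G,1/b)$ coordinates, and
$$P\Big(\frac{q_\alpha q_{\alpha'}}{p^2}\Big)=1+\frac\lambda n\Big(S-\frac Gb\Big),\qquad\lambda:=\frac{\bar nb}{G(b-1)^2}\le\frac{3\bar n}k\le1 .$$
It follows that
$$\mathbb EY^2\le\mathbb Ee^{\lambda(S-G/b)}\le\exp\Big(\frac{G\lambda^2}b\Big)\le\exp\Big(\frac{9\bar n^2}{b^2k}\Big)\le1.01 .$$
By Chebyshev's inequality, with probability at least $0.9$ over the sample,
$$\tfrac12\le Y\le\tfrac32,\qquad e^{-1}\le\Lambda/\Lambda_0\le e. \tag{14}$$

Now draw $M'=\lfloor\Lambda_0/10\rfloor$ indices uniformly and independently of each other and of the sample. Give each corresponding $q_\alpha$ prior mass $(1-w)/M'$, and give $p$ mass $w$. This prior has at most $M$ atoms.

Given the sample, each draw survives independently with probability $\rho=Y/\Lambda$. Under (14), $1/(40e)\le M'\rho\le1/2$. Exactly one draw then survives with probability at least $M'\rho(1-M'\rho)\ge1/(80e)$.

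That survivor has score $(1-w)\Lambda/M'\ge(1-e^{-1})\,10/e>1$, so $p$ has posterior mass at most $w$. By (13), the average of $r_n$ over the random prior is at least
$$0.9\cdot\frac1{80e}\cdot\frac h{41n}\cdot\frac K3 .$$
Some realization of the prior attains at least this value. ∎
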